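\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\err}{\mathrm{err}}
\newcommand{\leak}{\mathrm{leak}}

\title{A Union-Bound Proof of the Threshold for\\ Mutually Beneficial Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in federated learning (FL) protect their data with noise, which can cancel the accuracy they gain by collaborating. Tsoy, Mihalkova, Todorova and Konstantinov determined exactly when the noise can be chosen so that nobody prefers to train alone. We give a simpler proof of their main theorem, on differentially private mean estimation, including its entire family of explicit protocols. Each participation constraint turns out to be an upper bound on the probability that one of two independent events occurs. Necessity holds because the probabilities of the first events sum to one over the clients. Sufficiency is the union bound. We also derive the companion criteria for stochastic optimization and Bayesian mean estimation, each of which involves just one of the two events.
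\end{abstract}

\section{INTRODUCTION}

A client in an FL protocol gains accuracy from the messages of others and loses privacy through its own. More noise protects the sender but makes the protocol less attractive to everyone else. The server therefore faces a coupled system of nonlinear participation constraints, one for each client.

\citet{tsoy} showed that the solvability of this system reduces to a scalar test. For mean estimation under differential privacy (DP), they attach a number $\zeta_i\in[0,1)$ to each client and prove that collaboration can benefit everyone exactly when $\sum_i\zeta_i>1$. They also give an explicit interval of beneficial protocols, and related tests for two other settings.

\paragraph{Contributions}
We reprove their mean estimation theorem at full strength (Theorem~\ref{thm:main}). Let $a_i$ be client $i$'s share of the total precision of all messages, and let $s_i$ be the fraction of its own precision that it releases. We show that the client participates exactly when
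\[
  1-(1-a_i)(1-s_i)\le\zeta_i .
\]
The left side is the probability of a union, so it lies between $a_i$ and $a_i+s_i$. These two bounds give the two directions of the theorem, and the second yields exactly the stated interval of protocols.

We then obtain the other two existence criteria in the same coordinates (Theorems~\ref{thm:sgd} and~\ref{thm:bayes}). In the Bayesian setting, we also shorten the computation of the privacy loss and clarify a boundary case. We adopt the models of \citet{tsoy}, but our proofs invoke none of their results.

\section{RELATED WORK}

\paragraph{The Original Proof}
The only earlier proof of Theorem~\ref{thm:main} that we know is in \citet[Appendix~B.2]{tsoy}. It expands each constraint into a quadratic in the message precision $\beta_i$. For necessity, it sums the quadratics and compares $\sum_i\beta_i^2$ with $(\sum_i\beta_i)^2$. For sufficiency, it substitutes the candidate protocol and obtains, for each client, a second quadratic in a scale parameter. The signs of these quadratics must then be checked on the claimed interval.

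That proof is already short and elementary, so our gain is modest in length. Our inequality is a rescaled and factored form of its first quadratic. Recognizing this form as the probability of a union removes the expansion, the comparison of squares and the second family of quadratics. It also explains the endpoint of the interval. Our proofs of the two companion criteria stay close to the original ones. In particular, a linear bound on the shares already appears in the first-order Bayesian analysis of \citet{tsoy}.

\paragraph{Shares and Public Goods}
Describing players by their shares of a total, and using that the shares sum to one, is standard in aggregative games \citep{cornes}. \citet{elliott} characterize Pareto efficiency in public goods economies through the largest eigenvalue of a matrix of marginal benefits. The thresholds below are in the same spirit, though we need no spectral theory.

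\paragraph{Incentives in Private Estimation}
\citet{chessa} study agents who choose the precision of their reports to an analyst using inverse-variance weights. \citet{bassily} study stable coalitions whose members choose their DP levels. Both works concern equilibria, whereas here the server selects the noise subject only to participation.

\section{GENERAL FRAMEWORK}

\subsection{Protocols and Utilities}

There are $N$ clients with $n$ samples each. A protocol assigns client $i$ a noise level $\alpha_i$, where $\alpha_i=\infty$ means that it sends nothing. The client evaluates an accuracy loss $\err_i$ and a privacy loss $\leak_i$, and has utility
\[
  u_i=-\leak_i^2-\lambda_i\err_i^2,\qquad \lambda_i\ge0 .
\]
A protocol is \emph{mutually beneficial} if $u_i\ge u_i^0$ for all $i$, where $u_i^0$ is the utility of training alone.

We describe a protocol by the precisions (inverse variances) $\beta_i$ of its messages. A noiseless message has precision $\rho>0$. Under DP some noise is required, so $\beta_i\in[0,\rho)$. We write
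\[
  \Gamma=\sum_{i=1}^N\beta_i,\qquad \gamma_i=\Gamma-\beta_i .
\]
The vector $\beta=0$ represents no collaboration, so existence statements concern $\beta\ne0$.

\subsection{Participation as a Bet}

For $\beta\ne0$, define two numbers in $[0,1]$ for each client:
\[
  a_i=\frac{\beta_i}{\Gamma},\qquad s_i=\frac{\beta_i}{\rho}.
\]
Note that $\sum_i a_i=1$ and $1-a_i=\gamma_i/\Gamma$.

Each constraint below says that a bet is worth taking, where the bet loses $C$ with probability $q$ and otherwise wins $G$. Whenever $G+C>0$,
\begin{equation}\label{eq:bet}
  G(1-q)\ge Cq\iff q\le\frac{G}{G+C}.
\end{equation}
The probabilities are only a way to read the constraints. They add no randomness to the protocol.

\section{FEASIBILITY OF COLLABORATION}

\subsection{Feasibility of DP Mean Estimation}

\paragraph{Setup}
The samples $x_i^j$ are independent and bounded, with unknown mean $\mu$ and variance $\sigma^2$. Client $i$ publishes $m_i=\bar x_i+\epsilon_i$, where $\bar x_i$ is its sample mean and $\epsilon_i\sim\mathcal N(0,\alpha_i^2)$ is independent noise. Thus $\rho=n/\sigma^2$ and $1/\beta_i=1/\rho+\alpha_i^2$.

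\paragraph{Accuracy Loss}
Here $\err_i^2$ is the variance of the best unbiased linear estimator of $\mu$ from the client's samples and all messages. The following fact is classical.

\begin{lemma}[Proof in Appendix~\ref{app:acc}]\label{lem:acc}
We have $\err_i^2=1/(\rho+\gamma_i)$.
\end{lemma}

\paragraph{Privacy Loss}
The model sets $\leak_i=\kappa/\alpha_i$. The constant $\kappa>0$ comes from the usual calibration of the Gaussian mechanism \citep{dwork}, and its value plays no role below.

\paragraph{Participation Incentives}
Training alone gives $u_i^0=-\lambda_i/\rho$. Since $1/\alpha_i^2=\rho\beta_i/(\rho-\beta_i)$, mutual benefit means
\begin{equation}\label{eq:mean}
  \frac{\lambda_i\gamma_i}{\rho(\rho+\gamma_i)}\ \ge\ \frac{\kappa^2\rho\beta_i}{\rho-\beta_i}
  \qquad\text{for all } i .
\end{equation}

\begin{theorem}[\citealp{tsoy}; proof in Appendix~\ref{app:main}]\label{thm:main}
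Let
\[
  \zeta_i=\frac{\lambda_i}{\lambda_i+\kappa^2\rho^2},\qquad Z=\sum_{i=1}^N\zeta_i .
\]
System~\eqref{eq:mean} has a nonzero solution in $[0,\rho)^N$ if and only if $Z>1$. In that case, $\beta_i=\zeta_i b$ is a solution for every $b\in[0,(1-1/Z)\rho]$.
\end{theorem}

To interpret the theorem, give client $i$ two independent coins that land heads with probabilities $a_i$ and $s_i$. Its constraint is a bet that wins $\lambda_i$ on two tails and otherwise loses $\kappa^2\rho^2$. The break-even probability of losing is $\zeta_i$. The protocol $\beta_i=\zeta_i b$ spends a fraction $1/Z$ of this allowance on the first coin and a fraction $b/\rho$ on the second. The interval in the theorem says that the two fractions add up to at most one.

If every $\lambda_i$ is positive, the solutions with $b>0$ have finite noise for every client. The criterion is then unchanged if silent clients are forbidden. The same inequality also shows that the largest $b$ nearly maximizes the server's precision $\Gamma$.

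\begin{corollary}[Proof in Appendix~\ref{app:cor}]\label{cor:near}
Suppose $Z>1$. The protocol with $b=(1-1/Z)\rho$ has $\Gamma=(Z-1)\rho$, while every solution of~\eqref{eq:mean} has $\Gamma\le(Z-1+\max_i\zeta_i)\rho$.
\end{corollary}

The gap is less than the precision of one noiseless message.

\subsection{Feasibility of DP Stochastic Optimization}

\paragraph{Setup}
The clients minimize a smooth, strongly convex function in dimension $d$ by sending noisy batch gradients. Now $\rho$ is the batch size divided by the bound on the gradient variance, and $1/\beta_i=1/\rho+d\alpha_i^2$.

\paragraph{Participation Incentives}
Motivated by convergence and privacy bounds, \citet{tsoy} specify the utilities
\[
  u_i=-\frac{\kappa^2}{\alpha_i^2}-\frac{\lambda_i}{K\Gamma},
  \qquad u_i^0=-\frac{\lambda_i}{K\rho}.
\]
Here $K$ is the product of the smoothness and strong convexity constants, and $\kappa>0$ does not depend on the noise levels. With $\psi_i=\lambda_i/(Kd\kappa^2\rho^2)$, mutual benefit means
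\begin{equation}\label{eq:sgd}
  \psi_i\Bigl(1-\frac{\rho}{\Gamma}\Bigr)\ \ge\ \frac{\beta_i}{\rho-\beta_i}
  \qquad\text{for all } i .
\end{equation}

\begin{theorem}[\citealp{tsoy}; proof in Appendix~\ref{app:sgd}]\label{thm:sgd}
System~\eqref{eq:sgd} has a nonzero solution in $[0,\rho)^N$ if and only if some $x\ge0$ satisfies
\[
  \sum_{i=1}^N\frac{\psi_i x}{(\psi_i+1)x+1}\ \ge\ x+1 .
\]
\end{theorem}

This bet uses only the coin $s_i$. The proof also shows that the attainable total precisions are exactly the numbers $(x+1)\rho$ with $x$ as in the theorem.

\subsection{Feasibility of Bayesian Mean Estimation}

\paragraph{Setup}
Let $\mu\sim\mathcal N(0,1/\tau)$, and let the samples be independent $\mathcal N(\mu,\sigma^2)$ variables given $\mu$. The messages, $\rho$ and $\beta_i$ are as in DP mean estimation, and noiseless messages are allowed.

\paragraph{Accuracy and Privacy Losses}
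Now $\err_i^2$ is the least mean squared error with which client $i$ can estimate $\mu$. Let $R_i$ be the least mean squared error, per sample, with which its data can be reconstructed from all messages. The privacy loss is defined by $\leak_i^2=\sigma^2+1/\tau-R_i$.

\begin{lemma}[Proof in Appendix~\ref{app:bloss}]\label{lem:bloss}
We have
\[
  \err_i^2=\frac1{\tau+\rho+\gamma_i},\qquad
  R_i=\sigma^2-\frac{\beta_i}{\rho^2}+\frac{(1-\beta_i/\rho)^2}{\tau+\Gamma}.
\]
\end{lemma}

\citet{tsoy} find an equivalent formula for $R_i$ by decomposing the sample vector orthogonally and integrating a joint density. We use one application of the law of total variance.

\paragraph{Participation Incentives}
Training alone gives $u_i^0=-\lambda_i/(\tau+\rho)$, so
\begin{equation}\label{eq:bayes}
  u_i-u_i^0=\frac{\lambda_i\gamma_i}{(\tau+\rho)(\tau+\rho+\gamma_i)}
  -\frac1\tau-\frac{\beta_i}{\rho^2}+\frac{(1-\beta_i/\rho)^2}{\tau+\Gamma}.
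\end{equation}
The original criterion concerns small deviations from $\beta=0$, analyzed to first order. We call a nonnegative direction \emph{beneficial} if the derivative of~\eqref{eq:bayes} at $0$ along it is nonnegative for every client and positive for at least one. Put
\[
  G_i=\frac{\lambda_i}{(\tau+\rho)^2}-\frac1{\tau^2},\qquad
  C=\Bigl(\frac1\rho+\frac1\tau\Bigr)^2,\qquad
  \xi_i=\frac{G_i}{G_i+C},
\]
and note that $G_i+C>0$.

\begin{theorem}[After \citealp{tsoy}; proof in Appendix~\ref{app:bayes}]\label{thm:bayes}
A beneficial direction exists if and only if $\xi_i\ge0$ for all $i$ and $\sum_i\xi_i>1$. In that case, $\beta_i=\xi_i b$ gives $u_i>u_i^0$ for all $i$ whenever $b>0$ is small enough. Conversely, if there are mutually beneficial $\beta\ne0$ arbitrarily close to $0$, then $\xi_i\ge0$ for all $i$ and $\sum_i\xi_i\ge1$.
\end{theorem}

This bet uses only the coin $a_i$. The final inequality cannot be made strict, which is why the equivalence is stated to first order. For example, take $N=2$, $\rho=\tau=1$ and $\lambda_1=\lambda_2=20$. Then $\xi_1+\xi_2=1$, yet at $\beta=(t,t)$ with $0<t\le1$, formula~\eqref{eq:bayes} gives
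\[
  u_i-u_i^0=\frac{10t}{2+t}-\frac{5t+t^2}{1+2t}=\frac{t^2(13-t)}{(2+t)(1+2t)}>0 .
\]

\section{DISCUSSION}

The threshold for DP mean estimation and its explicit protocols both follow from the elementary bounds on the probability of a union. The argument does not need a common $\rho$ or $\kappa$. With client-specific values, set $s_i=\beta_i/\rho_i$ and $\zeta_i=\lambda_i/(\lambda_i+\kappa_i^2\rho_i^2)$. The same lines then give the threshold $Z>1$ and the solutions $\beta_i=\zeta_i b$ for $0\le b\le(1-1/Z)\min_i\rho_i$. We have not revisited the results of \citet{tsoy} on convergence rates, large populations or utility maximization.

\paragraph{Future work}
Theorem~\ref{thm:bayes} describes only protocols close to no collaboration. An equally simple test for arbitrary Bayesian protocols with heterogeneous clients would be of interest.

\appendix

\begin{center}
  {\LARGE Supplementary Material}
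\end{center}

Appendices~\ref{app:acc} and~\ref{app:main} form the complete proof of the main theorem. The remaining parts prove the corollary and the companion criteria.

\section{PROOFS}

\subsection{Proof of Lemma~\ref{lem:acc}}\label{app:acc}

Beyond its samples, the client's own message contains only independent centered noise, which can only add variance. Its samples and the other messages are independent unbiased observations of $\mu$, with precisions $r_\ell$ summing to $\rho+\gamma_i$. For weights $c_\ell$ summing to one, the Cauchy--Schwarz inequality gives $\sum_\ell c_\ell^2/r_\ell\ge1/\sum_\ell r_\ell$, with equality when $c_\ell\propto r_\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For nonzero $\beta\in[0,\rho)^N$, recall that $a_i=\beta_i/\Gamma$ and $s_i=\beta_i/\rho$. Multiplying~\eqref{eq:mean} by $(\rho+\gamma_i)(\rho-\beta_i)/\Gamma>0$ turns it into
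\[
  \lambda_i\,(1-a_i)(1-s_i)\ \ge\ \kappa^2\rho^2\,\bigl(a_i+(1-a_i)s_i\bigr).
\]
The factors multiplying $\lambda_i$ and $\kappa^2\rho^2$ are complementary probabilities: two tails, and at least one head. By~\eqref{eq:bet}, the constraint is equivalent to
\begin{equation}\label{eq:union}
  q_i:=a_i+(1-a_i)s_i\ \le\ \zeta_i .
\end{equation}

\emph{Necessity.} A solution has $a_i\le q_i\le\zeta_i<1$ for all $i$, and hence $q_i>a_i$ whenever $\beta_i>0$. Therefore
\[
  Z\ \ge\ \sum_i q_i\ >\ \sum_i a_i=1 .
\]

\emph{Sufficiency.} Let $Z>1$ and $\beta_i=\zeta_i b$ with $0<b\le(1-1/Z)\rho$. Then $\beta$ is a nonzero point of $[0,\rho)^N$, and the union bound gives
\[
  q_i\ \le\ a_i+s_i=\zeta_i\Bigl(\frac1Z+\frac b\rho\Bigr)\ \le\ \zeta_i .
\]
At $b=0$, both sides of~\eqref{eq:mean} vanish. \qed

\subsection{Proof of Corollary~\ref{cor:near}}\label{app:cor}

The explicit protocol has $\Gamma=Zb=(Z-1)\rho$. Any nonzero solution has $s_i\le q_i\le\zeta_i$, so summing~\eqref{eq:union} gives
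\[
  Z\ \ge\ 1+\frac\Gamma\rho-\sum_i a_is_i\ \ge\ 1+\frac\Gamma\rho-\max_i\zeta_i .
\]
The bound is trivial for $\beta=0$. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Put $x=\Gamma/\rho-1$, so that $\sum_i s_i=x+1$. A nonzero solution has $x>0$, since some right side of~\eqref{eq:sgd} is positive. For $x\ge0$, the constraint reads $\psi_i x(1-s_i)\ge(x+1)s_i$. By~\eqref{eq:bet}, this is
\[
  s_i\ \le\ c_i:=\frac{\psi_i x}{(\psi_i+1)x+1},
\]
where $c_i<1$. Numbers $s_i\in[0,c_i]$ with sum $x+1$ exist exactly when $\sum_i c_i\ge x+1$, in which case we may take $s_i=(x+1)c_i/\sum_k c_k$. \qed

\subsection{Proof of Lemma~\ref{lem:bloss}}\label{app:bloss}

For a Gaussian mean with a Gaussian prior, precisions add. The posterior variance of $\mu$ is thus $1/(\tau+\rho+\gamma_i)$ for client $i$, and $1/(\tau+\Gamma)$ given the messages alone. This proves the formula for $\err_i^2$.

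Given $\mu$, the pair $(x_i^j,m_i)$ is Gaussian and independent of the other messages. Its variances are $\sigma^2$ and $1/\beta_i$, and its covariance is $1/\rho$. Hence, given $\mu$ and all messages, $x_i^j$ has mean $s_im_i+(1-s_i)\mu$ and variance $\sigma^2-\beta_i/\rho^2$, where $s_i=\beta_i/\rho$. For a silent client the same holds with $s_i=0$. By the law of total variance,
\[
  \operatorname{Var}(x_i^j\mid m_1,\dots,m_N)=\sigma^2-\frac{\beta_i}{\rho^2}+\frac{(1-s_i)^2}{\tau+\Gamma}.
\]
The conditional mean minimizes the squared error, so this constant is $R_i$. \qed

\subsection{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

Expression~\eqref{eq:bayes} is smooth near $\beta=0$, vanishes there, and has linear part $G_i\gamma_i-C\beta_i=\Gamma\bigl(G_i(1-a_i)-Ca_i\bigr)$. Hence, uniformly over the probability vector $a$,
\begin{equation}\label{eq:lin}
  u_i-u_i^0=(G_i+C)\,\Gamma\,(\xi_i-a_i)+O(\Gamma^2).
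\end{equation}
A direction is therefore beneficial exactly when $a_i\le\xi_i$ for all $i$, with at least one inequality strict. This forces $\xi_i\ge0$ for all $i$ and $\sum_i\xi_i>1$. Under these conditions, $a_i=\xi_i/\sum_k\xi_k$ is such a direction.

Now take $\beta_i=\xi_i b$. If $\xi_i>0$, then $a_i<\xi_i$, so~\eqref{eq:lin} is positive for small $b>0$. If $\xi_i=0$, then $\beta_i=0$ and $\lambda_i=(\tau+\rho)^2/\tau^2$, so~\eqref{eq:bayes} equals
\[
  \frac{\rho\,\Gamma^2}{\tau^2(\tau+\Gamma)(\tau+\rho+\Gamma)}>0 .
\]

Finally, along mutually beneficial protocols with $\Gamma\to0$, equation~\eqref{eq:lin} gives $0\le a_i\le\xi_i+O(\Gamma)$. Passing to the limit in each inequality and in their sum yields $\xi_i\ge0$ and $\sum_i\xi_i\ge1$. \qed

\end{document}
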